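# ORDERING CONES AND THE SOLVABILITY OF η-PSEUDOMONOTONE VECTOR VARIATIONAL-LIKE INEQUALITIES ON SEMIREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

Let $X$ be a semireflexive locally convex space and $P\ne Y$ a convex cone with nonempty interior in a locally convex space $Y$. We consider generalized vector variational-like inequalities on bounded closed convex subsets of $X$ for compact-valued, V-hemicontinuous, η-pseudomonotone multifunctions. Here η vanishes on the diagonal, is affine in the first variable and is weakly continuous in the second. We prove that all these inequalities are solvable if and only if every continuous linear operator from $X$ into $Y$ maps bounded sets to sets that are precompact for the order-unit seminorm of $P$. This holds for every such $X$ exactly when the weak* compact base of the dual cone is Mackey compact.

## 1. INTRODUCTION AND PRELIMINARIES

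Vector variational inequalities go back to Giannessi[7], and their variational-like form for multifunctions to Ansari[1]. Lee, Lee and Kim[10, Theorem 2.3] solved the latter problem for η-pseudomonotone multifunctions on semireflexive spaces. They assumed that $W(x)=Y\setminus(-\operatorname{Int}C(x))$, where $C(x)$ is the ordering cone at $x$, has a weakly closed graph. For $\eta(y,x)=y-x$, related results are due to Chen[2], Yu and Yao[13] and Konnov and Yao[9], while Daniilidis and Hadjisavvas[3] worked with completely continuous operators.

Weak closedness is a severe restriction. In the setting of [10] it forces the closure of each $C(x)$ to contain a subspace of finite codimension (Remark 2.1). We therefore ask: *for which ordering cones does the conclusion of that theorem hold?*

Section 2 answers this question for each semireflexive space $X$, by a compactness condition on operators. Its sufficiency follows from the method of [10] and the idea of [3]. Our main contribution is its necessity, which to our knowledge has not been considered before. Every operator violating the condition has a continuous family of rank-one perturbations that is η-pseudomonotone, for a quadratic η, and admits no solution. In a reflexive Banach space, failure of the condition also gives a V-hemicontinuous counterexample on every bounded closed convex set with more than one point.

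Throughout, $X$ and $Y$ are real Hausdorff locally convex spaces. The space $L(X,Y)$ of continuous linear operators carries the topology of bounded convergence, and $\langle s,v\rangle$ means $s(v)$. Let $D\subset X$ be nonempty, bounded, closed and convex, and let $\eta:D\times D\to X$ and $T:X\to2^{L(X,Y)}$. For $x\in D$ let $C(x)\subset Y$ be a convex cone, with $W(x)$ as above. The problem is:

**(GVVLI)** Find $x_0\in D$ such that every $y\in D$ admits $s\in T(x_0)$ with
$$\langle s,\eta(y,x_0)\rangle\notin-\operatorname{Int}C(x_0).$$

*Special Case.* For single-valued $T$ and a constant cone $C(x)=P$, it reads:

**(VVLI)** Find $x_0\in D$ with $\langle T(x_0),\eta(y,x_0)\rangle\notin-\operatorname{Int}P$ for all $y\in D$.

Fix a convex cone $P\ne Y$ and a point $e\in\operatorname{Int}P$. The base
$$B=\{\xi\in Y^*:\ \xi\ge0\text{ on }P,\ \xi(e)=1\}$$
of the dual cone is nonempty, equicontinuous and weak* compact. Put
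$$q(u)=\max_{\xi\in B}\xi(u),\qquad p(u)=\max_{\xi\in B}|\xi(u)|.$$
Both functions are continuous and sublinear, and $p$ is the order-unit seminorm. By the separation theorem and the definition of $B$,
$$u\in-\operatorname{Int}P\iff q(u)<0,\qquad q(u+te)=q(u)+t.\tag{1.1}$$
Let $\mathcal C(B)$ be the Banach space of weak* continuous functions on $B$. Define $J:Y\to\mathcal C(B)$ by $(Ju)(\xi)=\xi(u)$, so that $\|Ju\|=p(u)$.

*Definition 1.1* — An operator $s\in L(X,Y)$ is *compact with respect to $P$* if $J\circ s$ maps bounded sets to relatively compact sets.

Equivalently, $s$ maps bounded sets to $p$-precompact sets. This does not depend on $e$, since different choices give equivalent seminorms.

In a semireflexive space, bounded closed convex sets are weakly compact and Cauchy sequences converge. Conversely, a space whose bounded sets are relatively weakly compact is semireflexive[12, IV.5.5]. We also use the following results.

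*Theorem 1.1* (Fan[5]) — Let $D$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $F(y)$, $y\in D$, be closed subsets of $D$ with $\operatorname{co}N\subset\bigcup_{y\in N}F(y)$ for every finite $N\subset D$. Then $\bigcap_{y\in D}F(y)\ne\emptyset$.

*Theorem 1.2* (Davis, Figiel, Johnson and Pełczyński[4]) — Every weakly compact subset of a Banach space is contained in the image of the unit ball of a reflexive Banach space under a bounded linear operator.

## 2. EXISTENCE AND NONEXISTENCE THEOREMS

The next definition and the assumption $(A)_w$ are taken from [10].

*Definition 2.1* — (1) $T$ is *η-pseudomonotone over $D$* if, whenever $x,y\in D$ and $\langle s,\eta(y,x)\rangle\in W(x)$ for some $s\in T(x)$, we have $\langle t,\eta(y,x)\rangle\in W(x)$ for some $t\in T(y)$.

(2) $T$ is *V-hemicontinuous* if, for all $x,v\in X$, every family $t_\alpha\in T(x+\alpha v)$, $\alpha>0$, converges pointwise on $X$ to an element of $T(x)$ as $\alpha\to0^+$.

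*Assumption $(A)_w$.* The function η is affine in the first variable and weak-to-weak continuous in the second. Each set $\eta(\{y\}\times D)$ is bounded, and $\eta(x,x)=0$ on $D$.

*Assumption (T).* The multifunction $T$ has nonempty compact values, is η-pseudomonotone over $D$ and is V-hemicontinuous.

*Assumption (C).* We have $P\subset C(x)\ne Y$ on $D$, and $\{x\in D:u\in W(x)\}$ is weakly closed for each $u\in Y$.

The constant cone $C(x)=P$ always satisfies (C). We say that $(X,P)$ has the *solvability property* if (GVVLI) is solvable for all $D,\eta,T,C$ satisfying these three assumptions.

*Theorem 2.1* — Let $X$ be semireflexive, and assume $(A)_w$, (T) and (C). If every operator in $T(D)$ is compact with respect to $P$, then (GVVLI) is solvable.

PROOF : For $y\in D$ put
$$F(y)=\{x\in D:\langle t,\eta(y,x)\rangle\in W(x)\text{ for some }t\in T(y)\}.$$
Suppose that a convex combination $x=\sum\alpha_iy_i$ lies in no $F(y_i)$, and take $s\in T(x)$. By η-pseudomonotonicity, all the vectors $\langle s,\eta(y_i,x)\rangle$ belong to $-\operatorname{Int}C(x)$. So does their convex combination $\langle s,\eta(x,x)\rangle=0$, which is impossible because $C(x)\ne Y$.

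Next we show that $F(y)$ is weakly closed. Let a net $x_\alpha\in F(y)$ converge weakly to $x$, and choose $t_\alpha\in T(y)$ with $u_\alpha=\langle t_\alpha,\eta(y,x_\alpha)\rangle\in W(x_\alpha)$. Along a subnet, $t_\alpha\to t\in T(y)$. For $u=\langle t,\eta(y,x)\rangle$ we have
$$p(u_\alpha-u)\le p(\langle t_\alpha-t,\eta(y,x_\alpha)\rangle)+\|J\langle t,\eta(y,x_\alpha)\rangle-Ju\|.$$
The first term tends to $0$ by bounded convergence. So does the second, because $J\langle t,\eta(y,x_\alpha)\rangle$ converges weakly to $Ju$ within a compact subset of $\mathcal C(B)$.

Let $\varepsilon>0$. By (1.1), eventually $u_\alpha-(u+\varepsilon e)\in-\operatorname{Int}P$. Since $P\subset C(x_\alpha)$ and $u_\alpha\in W(x_\alpha)$, this forces $u+\varepsilon e\in W(x_\alpha)$. By (C), $u+\varepsilon e\in W(x)$. As $W(x)$ is closed, $u\in W(x)$, and so $x\in F(y)$.

Theorem 1.1, applied in the weak topology, gives $x_0\in\bigcap_yF(y)$. Fix $y\in D$. For $0<\alpha\le1$ we have $\eta(x_0+\alpha(y-x_0),x_0)=\alpha\,\eta(y,x_0)$. Hence some $t_\alpha\in T(x_0+\alpha(y-x_0))$ satisfies $\langle t_\alpha,\eta(y,x_0)\rangle\in W(x_0)$. Letting $\alpha\to0^+$, V-hemicontinuity gives $s\in T(x_0)$ with $\langle s,\eta(y,x_0)\rangle\in W(x_0)$. ∎

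For the converse we need coordinates that are controlled by $q$.

*Lemma 2.1* — Let $X$ be semireflexive, and suppose that $U\in L(X,Y)$ is not compact with respect to $P$. Then there are a bounded sequence $(a_n)_{n\ge1}$ in $X$ and functionals $a_n^*\in X^*$ such that $a_n^*(a_m)=\delta_{nm}$, $|a_n^*(v)|\le p(Uv)$ on $X$, and
$$\sup_n|a_n^*(v)|\le q(Uv)\quad\text{for all }v\in S:=\overline{\operatorname{span}}\{a_n\}.\tag{2.1}$$
If $X$ is a reflexive Banach space, $(a_n)$ can be chosen weakly null.

PROOF : There are a weakly compact set $M\subset X$ and points $m_k\in M$ such that $(JUm_k)$ has no norm convergent subsequence. The set $JU(M)$ is weakly compact. By the Eberlein–Šmulian theorem we may assume that $JUm_k\to JUm$ weakly for some $m\in M$. In a reflexive Banach space we may even assume that $m_k\to m$ weakly.

Put $b_k=m_k-m$ and $u_k=Ub_k$. Then $\xi(u_k)\to0$ for each $\xi\in B$, but $p(u_k)\not\to0$. After passing to a subsequence and multiplying all $b_k$ by one nonzero constant, we find $\xi_k\in B$ with $\xi_k(u_k)\ge2$.

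By a diagonal argument we may assume that $\beta_k=\lim_j\xi_j(u_k)$ exists for every $k$. If $\xi\in B$ is a weak* cluster point of $(\xi_j)$, then $\beta_k=\xi(u_k)$, so $\beta_k\to0$. We can therefore choose $k_1<k_2<\cdots$ successively so that
$$|\beta_{k_i}|<2^{-i},\qquad|\xi_{k_j}(u_{k_i})|<2^{-i},\qquad|\xi_{k_i}(u_{k_j})|<2^{-j}\qquad(j<i).$$
After relabelling, $|\xi_j(u_k)|<2^{-k}$ whenever $j\ne k$.

Set $a_n=b_{2n}-b_{2n-1}$. Let $v=\sum c_na_n$ be a finite sum and $c=\max|c_n|$. Then $Uv$ is a combination of the $u_k$ with coefficients in $[-c,c]$, and some $u_j$ has coefficient $+c$. Thus
$$q(Uv)\ge\xi_j(Uv)\ge2c-c\sum_k2^{-k}=c.$$
In particular, the $a_n$ are linearly independent and their coefficient functionals are dominated by $p\circ U$. Extend these functionals to $X$ by the Hahn–Banach theorem. Then (2.1) follows by continuity. ∎

The next proof directs each point of an infinite simplex towards a remote vertex, in the manner of Klee's fixed-point-free maps[8]. A quadratic term in η makes the resulting operator η-pseudomonotone.

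*Theorem 2.2* — Let $X$ be semireflexive, and suppose that $U\in L(X,Y)$ is not compact with respect to $P$. Then there are a nonempty bounded closed convex set $D\subset X$, a jointly continuous η satisfying $(A)_w$, and a continuous $T:X\to L(X,Y)$ such that:

(1) the range of $T(z)-U$ lies in $\mathbb Re$ for every $z\in X$;

(2) $T$ is η-pseudomonotone over $D$ for the constant cone $P$;

(3) for each $x\in D$ there is $y\in D$ with $\langle T(x),\eta(y,x)\rangle+e\in-\operatorname{Int}P$.

In particular, (VVLI) has no solution.

PROOF : *Step 1. Construction of $D$ and η.* Take $a_n,a_n^*$ from Lemma 2.1. For $v\in X$ write
$$v_n=a_{2n}^*(v),\qquad v_n'=2^na_{2n-1}^*(v),\qquad|v|=\sup_n|v_n|.$$
The seminorm $|\cdot|$ is continuous, being dominated by $p\circ U$. Let $D=\overline{\operatorname{co}}\{a_{2n}:n\ge1\}$. Every $x\in D$ satisfies $x_n\ge0$, $\sum x_n\le1$ and $x_n'=0$. Define
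$$\eta(y,x)=y-x+\sum_{n\ge1}2^{-n}x_n(y_n-x_n)\,a_{2n-1}.\tag{2.2}$$
Since $(a_n)$ is bounded, the series converges in $X$, uniformly on $D\times D$. Its coefficients are weakly continuous. Hence η is bounded and jointly continuous, satisfies $(A)_w$, and takes values in $S$. Its coordinates are
$$\eta(y,x)_n=y_n-x_n,\qquad\eta(y,x)_n'=x_n(y_n-x_n).\tag{2.3}$$
Put $N(y,x)=q(U\eta(y,x))$. By (2.1) and the boundedness of η, there is a constant $R$ with
$$|y-x|\le N(y,x)\le R\qquad(x,y\in D).\tag{2.4}$$

*Step 2. A partition of unity.* For $z\in X$ let $\hat z_n=z_n-\limsup_kz_k$, so that $\hat z_n=z_n$ on $D$. With $t_+=\max(t,0)$, put
$$\rho(z)=1+\sup_n n(8\hat z_n-1)_+,\qquad\lambda(z)=1+\sup_n n(32\hat z_n-1)_+.$$
On the neighbourhood $\{w:|w-z|<1/128\}$ of $z$, only the finitely many $n$ with $\hat z_n>1/64$ contribute to these suprema. So ρ and λ are finite and continuous. The functions
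$$\varphi_n(z)=(1-|\rho(z)-n|)_+\qquad(n\ge1)$$
form a locally finite partition of unity on $X$, and at most two of them are nonzero at any point.

If $x\in D$ and $x_n\ge1/4$, then $\rho(x)\ge n+1$. Thus
$$x\in D,\ \varphi_n(x)>0\ \Longrightarrow\ x_n<1/4.\tag{2.5}$$
Now let $x,y\in D$ with $|y-x|\le1/16$. Any index contributing to $\rho(x)$ or $\rho(y)$ has $y_n>1/16$, and hence $n\le\lambda(y)$. Therefore
$$\sum_n|\varphi_n(y)-\varphi_n(x)|\le2|\rho(y)-\rho(x)|\le16\lambda(y)\,|y-x|.\tag{2.6}$$

*Step 3. Construction of $T$.* Let $\kappa=4(R+1)$ and $\Lambda(z)=16\kappa^2\lambda(z)$. Define
$$\langle T(z),v\rangle=Uv+\kappa\sum_n\varphi_n(z)\big[-v_n+\Lambda(z)(z_nv_n-v_n')\big]\,e.$$
Locally, $T$ is a finite combination of fixed operators with continuous scalar coefficients. So $T$ is continuous, and (1) holds.

For $x,y\in D$ put $h_n=y_n-x_n$ and $\sigma=\sum\varphi_n(y)h_n$. By (1.1), (2.3) and the convexity of the square,
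$$q(\langle T(x),\eta(y,x)\rangle)=N(y,x)-\kappa\sum_n\varphi_n(x)h_n,\tag{2.7}$$
$$\begin{aligned}q(\langle T(y),\eta(y,x)\rangle)&=N(y,x)-\kappa\sigma+\kappa\Lambda(y)\sum_n\varphi_n(y)h_n^2\\&\ge N(y,x)-\kappa\sigma+\kappa\Lambda(y)\sigma^2.\end{aligned}\tag{2.8}$$

*Step 4. Proof of (2).* By (1.1), we must show that (2.7) is negative whenever the left side of (2.8) is. In that case, $N(y,x)\ge0$ gives $0<\sigma<1/\Lambda(y)$. By (2.4) and (2.8),
$$|y-x|\le N(y,x)<\kappa\sigma<\kappa/\Lambda(y)\le1/16.$$
So (2.6) applies, and
$$\sigma-\sum_n\varphi_n(x)h_n\le16\lambda(y)|y-x|^2\le\Lambda(y)\sigma^2.$$
Hence (2.7) is at most $N(y,x)-\kappa\sigma+\kappa\Lambda(y)\sigma^2$, which is negative.

*Step 5. Proof of (3).* Given $x\in D$, choose $m$ with $\varphi_m(x)\ge1/2$ and let $y=a_{2m}$. By (2.5),
$$\sum_n\varphi_n(x)h_n=\varphi_m(x)-\sum_n\varphi_n(x)x_n>1/4.$$
Thus (2.7) is less than $R-\kappa/4=-1$, and (3) follows from (1.1). ∎

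We can now answer the question of Section 1.

*Theorem 2.3* — For a semireflexive space $X$, the following are equivalent:

(1) every operator in $L(X,Y)$ is compact with respect to $P$;

(2) $(X,P)$ has the solvability property;

(3) (VVLI) is solvable on every nonempty bounded closed convex $D\subset X$, whenever η is jointly continuous and satisfies $(A)_w$, and $T$ is continuous and η-pseudomonotone over $D$.

PROOF : Theorem 2.1 gives (1)⇒(2). A continuous single-valued $T$ is V-hemicontinuous and compact-valued, so (2)⇒(3). Theorem 2.2 gives (3)⇒(1). ∎

In reflexive Banach spaces the condition remains necessary when $D$ is prescribed, even if $D$ is a segment.

*Theorem 2.4* — Let $X$ be a reflexive Banach space, and suppose that some $U\in L(X,Y)$ is not compact with respect to $P$. Let $D\subset X$ be bounded, closed and convex, with more than one point. Then (VVLI) has no solution for some η satisfying $(A)_w$ and some single-valued $T$ satisfying (T).

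PROOF : Take $a_n,a_n^*$ from Lemma 2.1, with $(a_n)$ weakly null. The sequence $(a_n^*)$ is bounded, so after passing to a subsequence it converges weakly to some $a^*$. This functional vanishes at every $a_m$.

For $n\ge2$ put $\psi_n(0)=0$ and $\psi_n(t)=(1-|n-1-1/t|)_+$ for $0<t\le1$. For $t>0$ these numbers sum to $1$, and at most two are nonzero. The paths
$$\gamma(t)=\sum_{n\ge2}\psi_n(t)a_n,\qquad\gamma^*(t)=\sum_{n\ge2}\psi_n(t)(a_n^*-a^*)$$
are weakly continuous on $[0,1]$. For $t>0$ and $t'\in[0,1]$, biorthogonality and (2.1) give
$$q(U\gamma(t))\ge\tfrac12,\qquad\langle\gamma^*(t'),\gamma(t)\rangle\ge0,\qquad\langle\gamma^*(t),\gamma(t)\rangle\ge\tfrac12.\tag{2.9}$$

Since $D$ is weakly compact and is not a point, some continuous affine function on $X$ maps it onto $[0,1]$. Let $\theta:X\to[0,1]$ be the truncation of this function to $[0,1]$. Put $R=\sup_np(Ua_n)$ and $\kappa=4R+4$, and define
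$$\eta(y,x)=(\theta(y)-\theta(x))\big(a_1+\gamma(\theta(x))\big),$$
$$\langle T(z),v\rangle=2U\big(v-a_1^*(v)a_1\big)+\big(\kappa\langle\gamma^*(\theta(z)),v\rangle-a_1^*(v)\big)e.$$
Then $(A)_w$ holds. Each map $z\mapsto\langle T(z),v\rangle$ is continuous, so $T$ is V-hemicontinuous. Moreover $\langle T(z),\eta(y,x)\rangle=(\theta(y)-\theta(x))\,g(z,x)$, where
$$g(z,x)=2U\gamma(\theta(x))+\big(\kappa\langle\gamma^*(\theta(z)),\gamma(\theta(x))\rangle-1\big)e.$$

If $\theta(x)=0$, then $g(z,x)=-e$ for all $z$. The implication in Definition 2.1(1) is then trivial, and any $y\in D$ with $\theta(y)=1$ shows that $x$ is not a solution.

If $\theta(x)>0$, then (2.9) gives $q(g(z,x))\ge0$ for all $z$, and $q(-g(x,x))\le2R+1-\kappa/2<0$. Consequently
$$\langle T(y),\eta(y,x)\rangle\in-\operatorname{Int}P\ \Longrightarrow\ \theta(y)<\theta(x)\ \Longrightarrow\ \langle T(x),\eta(y,x)\rangle\in-\operatorname{Int}P.$$
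This proves η-pseudomonotonicity. Any $y\in D$ with $\theta(y)=0$ shows that $x$ is not a solution. ∎

Recall that the Mackey topology $\tau(Y^*,Y)$ is that of uniform convergence on the absolutely convex weakly compact subsets of $Y$.

*Corollary 2.1* — The pair $(X,P)$ has the solvability property for every semireflexive $X$ if and only if $B$ is $\tau(Y^*,Y)$-compact. If $Y$ is a Banach space, the same equivalence holds with $X$ ranging over reflexive Banach spaces.

PROOF : The set $B$ is Mackey compact exactly when the Mackey and weak* topologies agree on it. This means that $J(M)$ is equicontinuous on $B$ for every absolutely convex weakly compact $M\subset Y$. By Ascoli's theorem, it means that every such $J(M)$ is relatively compact.

If $X$ is semireflexive, each $s\in L(X,Y)$ maps each bounded set into such a set $M$. So Mackey compactness implies condition (1) of Theorem 2.3.

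Conversely, suppose that such an $M$ contains a sequence $(u_n)$ for which $(Ju_n)$ has no convergent subsequence. Let $X=(\ell^\infty)^*$ with the topology $\tau((\ell^\infty)^*,\ell^\infty)$. Its bounded sets are norm bounded, hence relatively $\sigma(X,\ell^\infty)$-compact, so $X$ is semireflexive.

For $\mu\in X$, the functional $y^*\mapsto\mu\big((y^*(u_n))_n\big)$ on $Y^*$ is dominated by $\|\mu\|\sup_M|y^*|$. By the Mackey–Arens theorem it is given by an element $U\mu\in Y$. The linear map $U$ is weakly continuous, and hence continuous because $X$ carries its Mackey topology. It sends the bounded sequence of coordinate functionals to $(u_n)$. So $U$ is not compact with respect to $P$, and Theorem 2.3 applies.

If $Y$ is a Banach space, Theorem 1.2 applied to $M$ gives such an operator on a reflexive Banach space. ∎

When $Y$ is a Banach space, $P$ is *normal* if the order interval $(P-e)\cap(e-P)$ is bounded. An example is $\{u:\|u\|\le2y^*(u)\}$ with $\|y^*\|=1$.

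*Corollary 2.2* — Let $X$ be a reflexive Banach space and $P$ a normal cone with nonempty interior in a Banach space $Y\ne\{0\}$. Then $(X,P)$ has the solvability property if and only if every bounded linear operator from $X$ into $Y$ is compact. In particular:

(1) it holds for all reflexive $X$ if and only if $Y$ has the Schur property;

(2) for $X=\ell^r$ and $Y=\ell^m$, with $1<r<\infty$ and $1\le m<\infty$, it holds if and only if $m<r$.

PROOF : By (1.1), $p(u)<1$ implies $e\pm u\in P$. So $p$ is an equivalent norm, and the first assertion follows from Theorem 2.3.

By the Krein and Eberlein–Šmulian theorems, $Y$ has the Schur property exactly when its absolutely convex weakly compact sets are compact. So (1) follows from the proof of Corollary 2.1.

For (2), every operator $\ell^r\to\ell^m$ is compact when $m<r$ (Pitt[11]), whereas the inclusion is bounded and noncompact when $m\ge r$. ∎

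For the Lorentz cone, the obstruction can be seen directly: every scalar variational inequality with a Lipschitz operator, on a bounded closed convex set in Hilbert space, is an η-pseudomonotone (VVLI).

*Example 2.1* — Let $H$ be a Hilbert space, $H_2$ its Hilbert tensor square, and $G:H\to H$ Lipschitz with constant $L$. Take $X=H\times H_2$, $Y=\mathbb R\times H_2$ and $P=\{(t,w):t\ge\|w\|\}$, and regard $D\subset H$ as a subset of $X$. Put
$$\eta(y,x)=\big(y-x,\ x\otimes(y-x)\big),\qquad\langle T(z,w'),(v,w)\rangle=\big((Gz,v)_H,\ L(z\otimes v-w)\big).$$
The map η is bounded, and testing against elementary tensors shows that it satisfies $(A)_w$. We have $\langle T(x),\eta(y,x)\rangle=((Gx,y-x)_H,0)$, so (VVLI) is the variational inequality of $G$.

Also, $\langle T(y),\eta(y,x)\rangle\in-\operatorname{Int}P$ means that $(Gy,y-x)_H+L\|y-x\|^2<0$. This implies $(Gx,y-x)_H<0$, so $T$ is η-pseudomonotone.

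For infinite-dimensional $H$, Frasca and Villani[6] found a continuous affine $G$ whose variational inequality on the unit ball has no solution. Thus (VVLI) can be unsolvable with $T$ continuous and affine.

The weak topology in (C) cannot be replaced by the norm topology, even for $Y=\mathbb R^2$.

*Example 2.2* — Let $D$ be the unit ball of $\ell^2$, $Kx=(x_n/n)_n$ and $a=(1/n)_n$, so that $a\notin K(\ell^2)$. Put $\eta(y,x)=y-x$ and
$$\langle T(z),v\rangle=\big((Kz,v),-(a,v)\big),\qquad C(x)=\{u:\|x\|u_1+(1-\|x\|)u_2\ge0\}\supset\mathbb R^2_+.$$
Since $K$ is positive, (T) holds. The graph of $W$ is norm closed. A solution $x$ would satisfy
$$\big(\|x\|Kx-(1-\|x\|)a,\ y-x\big)\ge0\quad\text{for all }y\in D.$$
If $\|x\|=1$, this fails at $y=0$. If $\|x\|<1$, it gives $\|x\|Kx=(1-\|x\|)a$, which is impossible.

*Remark 2.1* : Theorem 2.1 contains Theorem 2.3 of [10], where $P=\bigcap_xC(x)$ has nonempty interior and $W$ has a weakly closed graph. Assumption (C) is then clear. Moreover, $\{(x,u):u\in\operatorname{Int}C(x)\}$ is weakly open in $D\times Y$ and contains the weakly compact set $D\times\{e\}$. Hence $P$ contains a weak neighbourhood of $e$, and so contains $e+Y_0$ for a closed subspace $Y_0$ of finite codimension. It follows that $Y_0\subset\overline P$ and that $J$ vanishes on $Y_0$. Thus $J$ has finite rank, and every operator is compact with respect to $P$.

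*Remark 2.2* : The necessity results use the freedom in η allowed by $(A)_w$. They make no assertion about the case $\eta(y,x)=y-x$, or about the affine η of Ansari[1]. However, one may multiply the series in (2.2) by any $\varepsilon>0$ and divide $v_n'$ by ε, without changing the proof. So in a reflexive Banach space, Theorem 2.2 holds with $\|\eta(y,x)-(y-x)\|\le\delta\|y-x\|$ for any prescribed $\delta>0$.
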